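# Holes in averaged shifted H-shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ASH-shape is a gray-scale estimator of a set $S\subset\mathbb R^d$, obtained by averaging the union of the marked bins over shifts of the grid. Cutting it at a gray level $\alpha\in(0,1)$ gives a binary image, which has spurious holes when the bins are too narrow. For uniform samples we determine the bin width at which the last hole disappears. It has a Gumbel limit law in every dimension $d\ge2$, and the widths for different gray levels are asymptotically independent. The centering differs from that of the maximal spacing. In the plane we find it explicitly, and its $\log\log n$ coefficient varies continuously with $\alpha$. For $d\ge3$ its second term has order $(\log\log n)^{d-1}$. We deduce a necessary and sufficient condition for consistent estimation of the border of $S$. The proofs rest on upper tail asymptotics for the vacancy of a Boolean model of cubes.

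*Keywords:* Set estimation; averaged shifted histogram; maximal spacing; Boolean model; vacancy.

*AMS Classification:* 62G05 (60D05, 60G70, 62H35)

## 1 Introduction

Suppose that a black image $S\subset\mathbb R^d$ is observed only through independent points $X_1,\dots,X_n$ drawn uniformly from it. A quick reconstruction is to lay a grid of width $h$ over the data and blacken every bin that holds a point (Ray Chaudhuri *et al.* 1999). Baíllo and Cuevas (2006) call the result the H-shape. To soften its jagged border they average $m^d$ shifted copies of it, obtaining a gray-scale image which they call the ASH-shape. Their convergence results concern the H-shape, and the ASH-shape is assessed through examples.

To extract a border from the ASH-shape one has to cut it at some gray level $\alpha$. A single hole deep inside $S$ then spoils the estimate of $\partial S$ in the Hausdorff metric. This raises two questions. How narrow can the bins be before a hole appears? Does a sample that produces a hole at one gray level tend to produce one at the others?

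The answer to the first question is known at the ends of the gray scale. A point is pure white when the cube of side $2h$ around it is empty, and it fails to be pure black when it lies in an empty bin. Both cases reduce to the maximal spacing of Deheuvels (1983). If $\ell_n$ is the side of the largest empty cube in $S$, Janson (1987) proved that
$$n\ell_n^d/|S|-\log n-(d-1)\log\log n$$
has a Gumbel limit. See Aaron, Cholaquidis and Fraiman (2017) for non-uniform densities, and Penrose and Yang (2024) for rates in the associated coverage theorem.

At an intermediate level we need the probability that a dense Boolean model leaves a *fixed proportion* of a window uncovered. The high-intensity theory (Hall 1988; Calka, Michel and Paroux 2009) describes typical uncovered regions, which are very small, while concentration inequalities (Gieringer and Last 2018) give bounds rather than asymptotics. Closest in spirit is the work of den Hollander, Jansen, Kotecký and Pulvirenti (2019) on droplets of discs in the Widom–Rowlinson model. There an isoperimetric cost is corrected by an entropy spread along the whole boundary. We use the same division into cost and entropy, but for cubes the entropy turns out to come from the corners.

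Let $h_n^*(\alpha)$ be the width at which the last hole disappears when all shifts are averaged, and put $s=(1-\alpha)^{1/d}$. We prove that
$$(1+s)^d\,n\,h_n^*(\alpha)^d/|S|-a_n(\alpha)$$
has a Gumbel limit, where
$$a_n(\alpha)=\begin{cases}\log n+\left(\tfrac32+4s\right)\log\log n+\log\omega(s)+o(1),&d=2,\\[3pt] \log n+(g+o(1))(\log\log n)^{d-1},&d\ge3.\end{cases}$$
Here $\omega(s)$ is explicit, and $g>0$ is a constant depending on $d$ and $\alpha$ which we identify. To first order, $(1+s)h_n^*(\alpha)$ equals $\ell_n$ at every level, so one might expect the same empty region to account for the last hole at all levels. In fact the limits for different levels are independent.

Section 2 contains the definitions and the geometric tools. Section 3 is devoted to the frequency of holes in a Poisson sample, and Section 4 to the limit law. In Section 5 we apply it to border estimation, allowing a finite number of shifts.

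## 2 The Thresholded ASH-Shape. Gaps

Throughout, $d\ge2$, $Q=[0,1]^d$, and $|\cdot|$ is Lebesgue measure in the appropriate dimension. Distances are taken in the maximum norm, and boxes have sides parallel to the axes. The *bin* of width $h$ with *origin* $t$ is $t+hQ$. It is *marked* if it contains a sample point and *empty* otherwise.

The ASH-shape $\hat z_{h,m}(x)$ is the proportion of marked cells among the $m^d$ cells $t+[0,h)^d$, $t\in(h/m)\mathbb Z^d$, that contain $x$. Averaging over all shifts gives
$$\hat z_h(x)=\hat z_{h,\infty}(x)=\big|\{u\in Q:\ x+h(Q-u)\text{ is marked}\}\big|.$$
We say that $x$ is *white* at level $\alpha$ if $\hat z_h(x)\le\alpha$. Let $S^{-h}=\{x:x+[-h,h]^d\subset S\}$, and define the *critical width*
$$h_n^*(\alpha)=\sup\{h>0:\ \hat z_h(x)\le\alpha\text{ for some }x\in S^{-h}\}.$$
As $Q-u$ is convex and contains $0$, $\hat z_h(x)$ is nondecreasing in $h$. Hence $S^{-h}$ contains white points when $h<h_n^*(\alpha)$, and none when $h>h_n^*(\alpha)$.

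With each level $\alpha\in(0,1)$ we associate the constants
$$v=1-\alpha,\qquad s=v^{1/d},\qquad s_1=\frac{1+s}2,\qquad b=(1+s)^d,\qquad c=\Big(1+\frac1s\Big)^{d-1}-1 .$$
The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### 2.1 Sets with a small dilation

If $B$ is a set of origins of empty bins of width 1, then $B+Q$ contains no sample point. When $|B|\ge v$, the Brunn–Minkowski inequality gives $|B+Q|\ge b$. We need a stable form of this inequality, with the exact price of removing volume near the corners.

Let $B$ be open, with $|B|\ge v$, and suppose that its bounding box $R$ has sides $w_1,\dots,w_d\le1$. Then every $w_i\ge v$. Put
$$D=D(B)=|B+Q|-b,\qquad \Delta(R)=\sum_iw_i-ds .$$
For $0<\delta<v/2$, the *$\delta$-corners* of a box are the $2^d$ cubes of side $\delta$ that it contains at its vertices. Let $A_\delta=A_\delta(B)$ be the volume of the part of the $\delta$-corners of $R+Q$ not covered by $B+Q$.

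**Lemma 1:**

a) *We have $0\le|R|-v\le\Delta(R)\le dD$ and $\sum_i(w_i-s)^2\le2\Delta(R)/s$.*

b) *For every $\gamma>0$ there is $\delta_0>0$ such that $D\ge(c-\gamma)A_\delta$ whenever $\delta\le\delta_0$ and $D\le\delta_0$.*

**Proof:** a) Let $\pi_I$ be the projection on the coordinates in $I\subset\{1,\dots,d\}$, with $|\pi_\emptyset B|=1$. Adding a unit segment in a coordinate direction increases the volume of a set by at least the volume of its projection along that direction. Apply this to each coordinate in turn, leaving $i$ for last. In the last step, the term in which all other coordinates have been deleted is $|\pi_iB+[0,1]|=1+w_i$. Therefore
$$|B+Q|\ge\sum_I|\pi_IB|+\big(w_i-|\pi_iB|\big).\tag{1}$$
(A lattice version of this expansion is used by Green and Tao 2006.) The inequality of Loomis and Whitney (1949) and the inequality of the means give, for every bounded open set $K$,
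$$\sum_{\#I=k}|\pi_IK|\ge\binom dk|K|^{k/d}.\tag{2}$$
Thus $D\ge(\sum_j|\pi_jB|-ds)+(w_i-|\pi_iB|)$, where both brackets are nonnegative. Summing over $i$ yields $\Delta(R)\le dD$.

Next, $|R|\le(s+\Delta(R)/d)^d\le v+\Delta(R)$, since $s+\Delta(R)/d\le1$. Finally $\sum_i\log(w_i/s)\ge0$, so Taylor's formula gives
$$\Delta(R)\ge\sum_i\big(w_i-s-s\log(w_i/s)\big)\ge\frac s2\sum_i(w_i-s)^2 .$$

b) The set $B+Q$ contains the translates of $B$ by the vertices of $Q$. Hence the part of $R\setminus B$ in the $\delta$-corners of $R$ has volume at least $A_\delta$.

Let $B^*$ be the set of points such that every coordinate line through them meets $B$. Then $B\subset B^*\subset R$, and $B^*$ has the same proper projections as $B$. The set $R\setminus B^*$ is a union of $d$ cylinders, one in each direction. Each has volume at most $|R\setminus B|\le dD$, of which a fraction at most $2\delta/v$ lies in the $\delta$-corners. Consequently
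$$|B^*|-v\ge A_\delta-2d^2\delta D/v .$$
The function $\varphi(u)=(1+u^{1/d})^d-u$ is increasing and concave, and $\varphi'(v)=c$. Using (1) for $B$ and (2) for $B^*$, we get
$$D\ge\varphi(|B^*|)-\varphi(v)\ge\varphi'(v+dD)\,(|B^*|-v).$$
So $A_\delta\le D\,\big(1/\varphi'(v+dD)+2d^2\delta/v\big)$, which proves (b). $\square$

We will also use the following inequality, valid for bounded sets $K$:
$$|K+rQ|\ge r^d\,|K+Q|,\qquad0<r\le1.\tag{3}$$
In one dimension, each component of $K+[0,r]$ has length at least $r$ and is lengthened by $1-r$ in passing to $K+[0,1]$. The general case follows one coordinate at a time.

### 2.2 Gaps

Until Section 4 the bins have width 1, and the sample is a Poisson process $\eta$ on $\mathbb R^d$ of large intensity $\lambda$. Let $\mathcal E$ be the open set of origins of empty bins. It is the region left uncovered by the Boolean model $\bigcup_{y\in\eta}(y-Q)$, and $x$ is white exactly when $|\mathcal E\cap(x-Q)|\ge v$.

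A *gap* is a set $B\subset\mathcal E$ of volume at least $v$ and diameter at most $s_1$, whose distance to $\mathcal E\setminus B$ is at least 2. Its *location* is the lowest vertex of its bounding box. Distinct gaps have locations more than 1 apart, and a gap located at $t$ makes $t+(1,\dots,1)$ white. For a translation invariant functional $f\ge0$, write
$$\rho[f]=\mathbb E\sum_{\text{gaps }B\text{ located in }[0,1)^d}f(B),\qquad\rho(\lambda)=\rho[1].$$

Fix $\epsilon_0>0$ such that $s+(2d\epsilon_0/s)^{1/2}+2\epsilon_0\le s_1$. We say that a cube has an *excess* if the empty bins contained in it cover a volume of at least $b+\epsilon_0$.

**Lemma 2:**

a) *A given cube of side $M$ has an excess with probability at most $C_M\,e^{-(b+\epsilon_0/2)\lambda}$.*

b) *If $x$ is white and $x+[-6,6]^d$ has no excess, then $\mathcal E\cap(x-Q)$ is contained in a gap.*

c) *If $B$ is a gap and $B+Q$ lies in a cube with no excess, then every empty bin in that cube has its origin in $B$.*

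**Proof:** a) Take a grid of small mesh $r$, and shrink each empty bin in the cube about its center to side $1-2r$. The grid cells meeting the shrunken bins are empty. If there is an excess, (3) shows that their volume is at least $(1-2r)^d(b+\epsilon_0)\ge b+\epsilon_0/2$. There are only finitely many possible unions of cells.

b) Let $B_0=\mathcal E\cap\operatorname{int}(x-Q)$, with bounding box $R_0$. Since $D(B_0)<\epsilon_0$, Lemma 1 shows that the sides of $R_0$ are at most $s+(2d\epsilon_0/s)^{1/2}$. Let $B=\mathcal E\cap(x+[-5,5]^d)$. If $t\in B$ is at distance $r$ from $R_0$, then $t+Q$ has volume at least $\min(r,1)$ outside $R_0+Q$. As $|B_0+Q|\ge b$, this forces $r<\epsilon_0$. So $B$ has diameter at most $s_1$, lies in $x+[-2,2]^d$, and is a gap.

c) Any other empty bin is disjoint from $B+Q$ and would add volume $1>\epsilon_0$. $\square$

An empty cube of side $1+s$ makes its center white, so $\mathbb P\{0\text{ is white}\}\ge e^{-b\lambda}$. By Lemma 2, for large $\lambda$,
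$$\rho(\lambda)\ge\kappa\,\mathbb P\{0\text{ is white}\}\ge\kappa e^{-b\lambda}.\tag{4}$$
In particular, an excess in a given cube has probability $o(\rho(\lambda))$.

### 2.3 The entropy of a corner

Order $(0,\infty)^d$ coordinatewise. For a finite antichain $\xi$, let $V(\xi)=|\bigcup_{x\in\xi}(0,x]|$. Let $\nu_\zeta$ be the measure on finite antichains whose $k$-point part is $\zeta^k/k!$ times Lebesgue measure on ordered $k$-tuples. The empty antichain has mass 1. For $G\subset(0,\infty)^d$ define
$$\Xi_\zeta(G)=\int_{\xi\subset G}e^{-V(\xi)}\,d\nu_\zeta(\xi).$$
When $G=(0,x]$ is a box, this depends only on its volume $t$, and we write $\Xi_\zeta(t)$. A change of scale gives, for $a>0$,
$$\int_{\xi\subset G}e^{-a\lambda V(\xi)}\,d\nu_\lambda(\xi)=\Xi_{1/a}\big((a\lambda)^{1/d}G\big).\tag{5}$$

The proof of the next lemma combines logarithmic coordinates, familiar from the study of Pareto maxima (Bai *et al.* 2005), with the usual superadditivity argument of statistical mechanics (Ruelle 1969).

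**Lemma 3:** *Let $\zeta>0$ and $t=\tau^d\to\infty$.*

a) *We have $\log\Xi_\zeta(t)=O((\log t)^{d-1})$. For fixed $\delta\in(0,1)$, we have $\log\Xi_\zeta\big((0,\tau]^d\setminus(0,\delta\tau]^d\big)=O((\log t)^{d-2})$.*

b) *The limit*
$$g_d(a)=2^d\lim_{t\to\infty}\frac{\log\Xi_{1/a}(t)}{(\log t)^{d-1}}\tag{6}$$
*exists in $(0,\infty)$, and it is a continuous, strictly convex function of $a>0$.*

c) *If $d=2$, then $\Xi_\zeta(t)\sim t^\zeta/\Gamma(1+\zeta)$. Thus $g_2(a)=4/a$.*

**Proof:** a) Divide a box into $M^d$ equal cells. An antichain meets at most one cell on each diagonal in the direction $(1,\dots,1)$, and hence at most $dM^{d-1}$ cells. So $k$ uniform points in a box form an antichain with probability at most $2^{M^d}(d/M)^k$. We take $M=\lceil2^{d+1}d\max(1,\zeta)\rceil$.

For $j\in\mathbb Z^d$, let $K_j=\prod_i(2^{j_i},2^{j_i+1}]$ and $y_j=|K_j|$. If $x\in K_j$, then $(0,x]$ contains $K_{j-(1,\dots,1)}$. Therefore $V(\xi)\ge2^{-d}\sum y_j$, the sum being over the $K_j$ that meet $\xi$. Dropping the antichain condition between different $K_j$, we get
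$$\log\Xi_\zeta(G)\le\sum_{K_j\cap G\ne\emptyset}2^{M^d}e^{-y_j/2^d}\big(e^{\zeta y_jd/M}-1\big)\le C\zeta\sum_{K_j\cap G\ne\emptyset}y_j\,e^{-y_j/2^{d+1}},\tag{7}$$
where $C$ depends only on $d$ and $\max(1,\zeta)$.

Let $J=\lceil\log_2\tau\rceil$. The $K_j$ meeting $(0,\tau]^d$ have all $j_i\le J$, so at most $(dJ-r+1)^{d-1}$ of them have $y_j=2^r$, where $r\le dJ$. Those meeting $(0,\tau]^d\setminus(0,\delta\tau]^d$ also have some $j_i\ge J-C$, and the count drops to $C(dJ-r+1)^{d-2}$. Summing over $r$ proves (a).

b) Parametrize the surface $\prod_ix_i=1$ by $u(x)=(\log x_1,\dots,\log x_{d-1})$. The *shadow* $\sigma(x)\subset\mathbb R^{d-1}$ of a point $x\in(0,\infty)^d$ is the set of points of the surface comparable with $x$. For a bounded polyhedral set $E\subset\mathbb R^{d-1}$, put
$$G(E)=\{x:\sigma(x)\subset E\},\qquad F(E)=\log\Xi_\zeta(G(E)).$$
The function $F$ is nonnegative, monotone, and positive on cubes. It is translation invariant, because diagonal maps of determinant 1 preserve order and volume.

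Two comparable points lie on an increasing curve that crosses the surface, so their shadows meet. Hence, if $E$ and $E'$ are disjoint, no point of $G(E)$ is comparable with a point of $G(E')$. As $V$ is subadditive, $F(E\cup E')\ge F(E)+F(E')$.

Let $L=\log t$ and $K=(0,1]^{d-1}\times(0,t]$. The shadow of the top vertex of $K$ is $LT$, where $T=\{u\le0:\sum_iu_i\ge-1\}$. We claim that
$$F(LT)\le\log\Xi_\zeta(t)\le F(LT)+O(L^{d-2}).\tag{8}$$
Each coordinate of a point $x$ is shared by some point of its shadow, so $G(LT)\subset K$. Conversely, the points of $K$ with $\prod_ix_i\ge1$ belong to $G(LT)$. If $x\in K$ and $\prod_ix_i=e^{-r}<1$, then $\sigma(x)$ has diameter $r$, contains $u(x)$ and meets $LT$. Since $dx=e^{-r}du\,dr$,
$$|K\setminus G(LT)|\le\int_0^\infty e^{-r}\,\big|\{u:\operatorname{dist}(u,\partial(LT))\le r\}\big|\,dr=O(L^{d-2}).$$
Now (8) follows from $\Xi_\zeta(G\cup G')\le\Xi_\zeta(G)e^{\zeta|G'|}$.

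Let $p$ be the supremum of $F(E)/|E|$ over half-open cubes. It is positive, and it is finite by superadditivity, (a) and (8). Packing $LE$ with translates of an almost optimal cube gives $\liminf F(LE)/L^{d-1}\ge p|E|$ for every $E$. Apply this to $T$ and to $E_0\setminus T$, where $E_0$ is a half-open cube containing $T$. Since
$$F(LT)+F(L(E_0\setminus T))\le pL^{d-1}|E_0|,$$
we obtain $F(LT)/L^{d-1}\to p|T|$. By (8), the limit (6) exists.

The function $\Xi_\zeta(t)$ is a power series in $\zeta$ with nonnegative coefficients. Hence $g_d(a)=\psi(-\log a)$ with $\psi$ convex and nondecreasing. Moreover $\psi>0$, and $\psi(-\infty)=0$ by (7), so $\psi$ is strictly increasing. As $-\log a$ is strictly convex, so is $g_d$. Continuity follows from convexity.

c) List an antichain in $(0,t]\times(0,1]$ so that $x_1<\dots<x_k$ and $y_1>\dots>y_k$. Then $V=\sum_i(x_i-x_{i-1})y_i$, with $x_0=0$. Integrating over the increments,
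$$\int_0^\infty e^{-qt}\,\Xi_\zeta(t)\,dt=\frac1q\sum_{k\ge0}\frac{\zeta^k}{k!}\Big(\int_0^1\frac{dy}{q+y}\Big)^k=\frac1q\Big(1+\frac1q\Big)^\zeta .$$
Since $\Xi_\zeta$ is nondecreasing, Karamata's Tauberian theorem (Feller 1971, Section XIII.5) gives (c). $\square$

## 3 The Frequency of Gaps

Put $\Lambda=(\log\lambda)^{d-1}$. We begin with upper bounds for two exponential moments. The free parameter $a$ in the second will serve to compare gray levels.

**Lemma 4:**

a) *For large $\lambda$, $\rho[e^{\lambda D/2}]\le\exp(-b\lambda+C\Lambda)$.*

b) *Let $a>0$ and $\epsilon>0$. If $\delta$ is small enough, then for large $\lambda$*
$$\rho\big[e^{(c-a)\lambda A_\delta}\,\mathbb I\{D\le\lambda^{-1/2}\}\big]\le\lambda^{(3d-1)/2}\exp\big(-b\lambda+(g_d(a)+\epsilon)\Lambda\big).$$

**Proof:** Given a gap $B$, let $\tilde R$ be the smallest box with vertices in $\lambda^{-1}\mathbb Z^d$ that contains it. For large $\lambda$ its sides lie in $[v,1)$, and $B=\mathcal E\cap\tilde R$.

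Bisect $\tilde R+Q$ in every direction. In each of the $2^d$ parts, take as coordinates the distances to the faces of $\tilde R+Q$ through the vertex belonging to that part. These coordinates are at most 1. A point with coordinates $x$ marks the bin with origin $t\in\tilde R$ exactly when the distances from $t$ to the corresponding faces of $\tilde R$ are at most $x_1,\dots,x_d$.

Let $\xi_i$ be the antichain of maximal points of $\eta$ in the $i$-th part. Then $B$ is determined by $\tilde R$ and $\xi=(\xi_1,\dots,\xi_{2^d})$, and $\eta$ has no point in $B+Q$. The multivariate Mecke formula (Last and Penrose 2018, Theorem 4.4) gives
$$\rho[f]\le e^{-b\lambda}\sum_{\tilde R}\int f(B)\,e^{-\lambda D(B)}\,d\nu_\lambda^{\otimes2^d}(\xi),\tag{9}$$
where $(\tilde R,\xi)$ ranges over the pairs that can arise from a gap located in $[0,1)^d$. We need three estimates.

First, $\Delta(\tilde R)\le dD+C/\lambda$ by Lemma 1. After contraction by the factor $v$, the union of boxes defining $V(\xi_i)$ fits in $\tilde R\setminus B$, so $V(\xi_i)\le v^{-d}(|\tilde R|-v)\le v^{-d}\Delta(\tilde R)$. Hence
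$$\lambda D\ge\kappa\lambda\Big(\Delta(\tilde R)+\sum_iV(\xi_i)\Big)-C.\tag{10}$$

Second, let $\xi_i'=\xi_i\cap(0,\delta]^d$ and $\xi_i''=\xi_i\setminus\xi_i'$. For $x\in\xi_i'$, the box $(0,x]$ lies in a $\delta$-corner of $\tilde R+Q$. It misses $B+Q$, because any bin with origin in $\tilde R$ that meets it contains $x$. Allowing for the rounding of the bounding box,
$$\lambda A_\delta\ge\lambda\sum_iV(\xi_i')-C.\tag{11}$$

Third, count the boxes with $\lambda\Delta(\tilde R)\le j$, where $j\ge1$. There are $O(\lambda^d)$ positions. By Lemma 1(a) there are $O(\sqrt{j\lambda})$ choices for each of the first $d-1$ sides, and then $O(j)$ for the last. So, for each fixed $\kappa>0$,
$$\sum_{\tilde R}e^{-\kappa\lambda\Delta(\tilde R)}\le C\lambda^{(3d-1)/2}.\tag{12}$$

Part (a) follows from (9), (10), (12), (5) and Lemma 3(a).

For (b), choose $\gamma\in(0,1)$ so small that $a'=a-\gamma(1+c)$ is positive and $g_d(a')<g_d(a)+\epsilon/2$. If $\delta$ is small, $\lambda$ is large and $D\le\lambda^{-1/2}$, Lemma 1(b) gives
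$$D-(c-a)A_\delta\ge\gamma D+a'A_\delta .$$
By (10) and (11), the integrand in (9) is then at most
$$Ce^{-\gamma\kappa\lambda\Delta(\tilde R)}\prod_ie^{-a'\lambda V(\xi_i')}\,e^{-\gamma\kappa\lambda V(\xi_i'')}.$$
Integrate separately over all antichains $\xi_i'\subset(0,\delta]^d$ and $\xi_i''\subset(0,1]^d\setminus(0,\delta]^d$. By (5) and Lemma 3, the former contribute $\exp((g_d(a')+o(1))\Lambda)$ in total, and the latter $\exp(o(\Lambda))$. It remains to use (12). $\square$

By Lemma 4(a) and (4), there is a constant $C_0$ such that
$$\rho\big[\mathbb I\{\lambda D>C_0\Lambda\}\big]=o(\rho(\lambda)).\tag{13}$$
We call a gap *regular* if $\lambda D\le C_0\Lambda$.

**Theorem 1:** *Let $\alpha\in(0,1)$ and $\lambda\to\infty$.*

a) *If $d=2$, then*
$$\rho(\lambda)\sim\sqrt{\pi s}\,(1+s)^3s^{4s}\left(\frac{\Gamma(1+s)}{\Gamma(2+2s)}\right)^4\lambda^{5/2+4s}\,e^{-(1+s)^2\lambda}.$$

b) *For every $d\ge2$, $\ \log\rho(\lambda)=-b\lambda+\frac{3d-1}2\log\lambda+(g_d(c)+o(1))(\log\lambda)^{d-1}$.*

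c) *$\rho(\lambda+y)/\rho(\lambda)\to e^{-by}$, uniformly for $y$ in bounded sets.*

d) *The vacancy of the Boolean model satisfies $\mathbb P\{|\mathcal E\cap Q|\ge v\}\sim(1-s)^d\rho(\lambda)$.*

**Proof:** a) We first reduce the problem to connected sets. If two points of a gap $B$ lie on a coordinate line, their bins cover all the bins in between, so the segment joining the two points is in $B$. Thus the components $H_j$ of $B$ have disjoint projections on each axis. By (1),
$$|B+Q|\ge1+|B|+2\sum_j|H_j|^{1/2},\qquad\text{and so}\qquad\sum_j|H_j|^{1/2}\le|B|^{1/2}+D/2 .$$
Let $p$ be the largest of the areas $|H_j|$, and let $r=|B|-p$. The last sum is at least $|B|/\sqrt p$, so $p\ge r$ when $D$ is small. It is also at least $\sqrt p+\sqrt r\ge|B|^{1/2}+\sqrt r/2$, whence $r\le D^2$. For a regular gap this is less than $\lambda^{-3/2}$.

Let $\rho^\circ(u_0)$ be the mean number, per unit area, of components of $\mathcal E$ with area at least $u_0$ and diameter at most $s_1$. Only boundedly many components with $u_0=v$ can be located in a unit square, and each lies in a gap unless there is an excess nearby. By (13) and stationarity,
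$$\rho^\circ(v)-o(\rho(\lambda))\le\rho(\lambda)\le\rho^\circ(v-\lambda^{-3/2})+o(\rho(\lambda)).$$
It is therefore enough to evaluate $\rho^\circ(u_0)$ for $u_0=v+o(1/\lambda)$.

Almost surely, a component $H$ of diameter at most $s_1$ is a simple rectilinear polygon, each edge of which lies on the boundary of exactly one square $y-Q$, $y\in\eta$. Its reflex vertices are vertices of such squares. No edge joins two reflex vertices, since it would have length 1. As there are four more convex than reflex vertices, exactly four edges join two convex vertices.

Hence $H$ is a rectangle, with sides $w_1$ and $w_2$, from whose corners four disjoint staircases have been removed. These are given by antichains $\xi_1,\dots,\xi_4$. With $A=\sum_iV(\xi_i)$ we have
$$|H|=w_1w_2-A,\qquad|H+Q|=1+w_1+w_2+|H|.$$
Let $\ell_1,\dots,\ell_4$ be the lengths of the edges of $H$ on the sides of the rectangle. The square bordering the $j$-th of them can slide in an interval of length $1-\ell_j$. Given the bordering squares, $H$ is a component exactly when $H+Q$ contains no further point. Mecke's formula gives
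$$\rho^\circ(u_0)=\lambda^4\int_{(0,s_1]^2}dw\int\mathbb I\{|H|\ge u_0\}\prod_{j=1}^4(1-\ell_j)\;e^{-\lambda(1+w_1+w_2+|H|)}\,d\nu_\lambda^{\otimes4}(\xi).\tag{14}$$
The inner integral is over the staircases for which all $\ell_j>0$ and opposite staircases are disjoint. The second condition is automatic if $A<\min_j\ell_j^2$, because a box that reached the opposite staircase would have both sides at least $\min_j\ell_j$.

Substitute $w_1=\sqrt{u+A}\,e^\theta$ and $w_2=\sqrt{u+A}\,e^{-\theta}$, so that $u=|H|$ and $dw=du\,d\theta$. Then
$$|H+Q|=1+u+2\sqrt{u+A}\cosh\theta\ge b+\kappa(u-u_0+A+\theta^2)-o(1/\lambda).$$
By (5) and Lemma 3(c), the region $u-u_0+A+\theta^2>\lambda^{-2/3}$ contributes at most $\lambda^Ce^{-b\lambda-\kappa\lambda^{1/3}}$ to (14). On the remaining region $w_i=s+o(1)$ and, uniformly,
$$|H+Q|=b+(1+1/s)(u-u_0)+s\theta^2+A/s+o(1/\lambda).$$
The integrals in $u$ and $\theta$ give, asymptotically, the factors $s/((1+s)\lambda)$ and $(\pi/(s\lambda))^{1/2}$.

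Under the measure $e^{-\lambda V/s}d\nu_\lambda$, the antichains in $(0,x]\times(0,y]$ have mass
$$\Xi_s(\lambda xy/s)\sim(\lambda/s)^s\,x^sy^s/\Gamma(1+s).$$
Normalize this measure on the antichains in $(0,1]^2$. Then $V\to0$ in probability, and the two extents of the staircase converge in law to independent variables with distribution function $x^s$ on $[0,1]$. The four sides of the rectangle involve disjoint pairs of the eight extents. In the limit, each side therefore contributes the factor
$$J=\mathbb E\big[(1-\ell)\,\mathbb I\{\ell>0\}\big],\qquad\ell=s-Y-Y',$$
where $Y,Y'$ are two such variables. The Dirichlet integral gives $\mathbb P\{Y+Y'\le x\}=x^{2s}\,\Gamma(1+s)^2/\Gamma(1+2s)$ for $x\le1$. Hence
$$J=(1+s)\,s^{2s}\,\Gamma(1+s)^2/\Gamma(2+2s).$$
Altogether,
$$\rho^\circ(u_0)\sim\lambda^4e^{-b\lambda}\,\frac s{(1+s)\lambda}\Big(\frac\pi{s\lambda}\Big)^{1/2}\Big(\frac{(\lambda/s)^sJ}{\Gamma(1+s)}\Big)^4,$$
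which is the stated formula.

b) For $d=2$ this follows from (a), since $g_2(c)=4s$. Let $d\ge3$, so that $\log\lambda=o(\Lambda)$. The upper bound is given by (13) and Lemma 4(b) with $a=c$.

For the lower bound, fix $\delta<v/2$ with $v+(2\delta)^d<1$. For integers $0\le j\le(2\delta)^d\lambda+1$, put $r_j=(v+j/\lambda)^{1/d}$. Consider the event that all points of $\eta$ in $[0,1+r_j]^d$ lie in its $\delta$-corners, and that the antichains $\xi_i$ of maximal points in these corners satisfy $j-1<\lambda A\le j$, where $A=\sum_iV(\xi_i)$. On this event $|\mathcal E\cap Q|\ge r_j^d-A\ge v$.

By concavity, $(1+r_j)^d\le b+(c+1)j/\lambda$. So the probability of the event is
$$\int_{j-1<\lambda A\le j}e^{-\lambda((1+r_j)^d-A)}\,d\nu_\lambda^{\otimes2^d}\ \ge\ e^{-b\lambda-c-1}\int_{j-1<\lambda A\le j}e^{-c\lambda A}\,d\nu_\lambda^{\otimes2^d},$$
with every $\xi_i\subset(0,\delta]^d$. Averaging over the $O(\lambda)$ values of $j$, and using (4) and (5), we get
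$$\rho(\lambda)\ge\kappa\lambda^{-1}e^{-b\lambda}\,\Xi_{1/c}(c\lambda\delta^d)^{2^d}.$$
Lemma 3(b) completes the proof.

c) It suffices to treat $y\ge0$. Add to $\eta$ an independent Poisson process of intensity $y$. Say that a gap *survives* if the origins in it whose bins remain empty have volume at least $v$. These origins then form a gap of the new process. By Lemma 2(b), every gap of the new process arises in this way, unless $\eta$ has an excess nearby. By (4), (13) and stationarity, it is enough to show that a regular gap survives with probability $e^{-by}+o(1)$.

This probability is at least $e^{-y(b+D)}$. Conversely, fix $0<\gamma<v/2$. A new point in $R+Q$ at distance at least $\gamma$ from its boundary removes from $R$ a box of volume at least $\gamma^d$. For large $\lambda$ we have $|R|-v\le dD<\gamma^d$, so the gap does not survive. The survival probability is thus at most $\exp(-y\prod_i(1+w_i-2\gamma))\le e^{-y(b-C\gamma)}$. Now let $\gamma\to0$.

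d) For a gap $B$, consider the set of $x$ with $|B\cap(x-Q)|\ge v$. Its volume is bounded. It contains every $x$ with $R\subset x-Q$, and all its points satisfy $|R\setminus(x-Q)|\le|R|-v$. For a regular gap its volume is therefore $(1-s)^d+o(1)$, by Lemma 1(a). The claim follows from Lemma 2, (13) and stationarity. $\square$

## 4 The Critical Bin Width

We return to a uniform sample of size $n$ on $S$. Define
$$\lambda_n(\alpha)=\sup\{\lambda\ge1:\ n\rho(\lambda)\ge\lambda\},\qquad a_n(\alpha)=b\,\lambda_n(\alpha).$$
These numbers depend only on $n$, $d$ and $\alpha$.

**Theorem 2:** *Let $S$ be compact, with $|S|>0$ and $|\partial S|=0$. Let $0<\alpha_1<\dots<\alpha_k<1$, and let $b_j$ be the value of $b$ at level $\alpha_j$. Then, for all real $y_1,\dots,y_k$,*
$$\mathbb P\left\{\frac{b_j\,n\,h_n^*(\alpha_j)^d}{|S|}-a_n(\alpha_j)\le y_j,\ \ j=1,\dots,k\right\}\longrightarrow\prod_{j=1}^k\exp(-e^{-y_j}).$$
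*If $d=2$, then $a_n(\alpha)=\log n+(\frac32+4s)\log\log n+\log\omega(s)+o(1)$, where*
$$\omega(s)=\sqrt{\pi s}\,\left(\frac s{(1+s)^2}\right)^{4s}\left(\frac{\Gamma(1+s)}{\Gamma(2+2s)}\right)^4 .$$
*If $d\ge3$, then $a_n(\alpha)=\log n+(g_d(c)+o(1))(\log\log n)^{d-1}$, with $g_d$ as in (6).*

**Proof:** By Theorem 1(b) and (c), $\lambda_n\to\infty$ and $n\rho(\lambda_n)/\lambda_n\to1$. Taking logarithms, and using parts (a) and (b) of that theorem, gives the expansions of $a_n$. In this proof we write $\Lambda=(\log\log n)^{d-1}$, which is equivalent to $(\log\lambda_n)^{d-1}$ at every level.

Consider first a Poisson process of intensity $n/|S|$ on $\mathbb R^d$. Take widths $h_j$ such that
$$\lambda^{(j)}:=nh_j^d/|S|=\lambda_n(\alpha_j)+y_j/b_j+o(1).$$
For large $n$ we have $h_1<\dots<h_k\le Ch_1$. Gaps and excesses at level $\alpha_j$ are defined after rescaling $h_j$ to 1. By Theorem 1(c), the mean number of gaps of level $\alpha_j$ located in $S$ tends to $e^{-y_j}$.

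By Lemma 2(a), an excess in a given cube of side $O(h_1)$ has probability $o(1/n)$. So, with probability tending to one, there is no such excess near $S$. Since $|\partial S|=0$, with probability tending to one no gap is located within $O(h_1)$ of $\partial S$ either. By Lemma 2(b), $S^{-h_j}$ then contains a white point of level $\alpha_j$ exactly when a gap of that level is located in $S$.

Cover $S$ with $N\asymp n/\log n$ cells of a grid of mesh $h_1$. For each cell and each level, consider the indicator that a gap of that level is located in the cell. It has mean $O(1/N)$, and it is independent of the family of indicators whose cells are more than $Ch_1$ away. We call the remaining indicators its neighbors.

By Theorem 2 of Arratia, Goldstein and Gordon (1989), the total variation distance between these indicators and independent Poisson variables with the same means is at most a constant times
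$$\sum\mathbb EI\,\mathbb EI'+\sum_{I\ne I'}\mathbb E(II'),$$
both sums being over neighboring pairs. The first sum is $O(1/N)$. It remains to prove that $\mathbb E(II')=o(1/N)$ for distinct neighbors. If they have the same level, $II'=1$ implies an excess by Lemma 2(c).

Suppose that they have levels $\alpha<\alpha'$, and mark with a prime the quantities of the second level. Then $h<h'$ and $c<c'$. Let $a=(c+c')/2$. By the strict convexity of $g_d$, we can choose $q$ and $q'$ with
$$\frac{g_d(a)-g_d(c')}{c'-a}<q'<q<\frac{g_d(c)-g_d(a)}{a-c}.$$
Thus $g_d(a)+(a-c)q<g_d(c)$ and $g_d(a)-(c'-a)q'<g_d(c')$. Apply Lemma 4(b) at each level, with this $a$ and a small $\epsilon$, and compare with Theorem 1(b). Markov's inequality and (13) show that, for every small enough $\delta$, all but a fraction $o(1)$ of the gaps $B$ and $B'$ of the two levels are regular and satisfy, respectively,
$$\lambda A_\delta(B)>q\Lambda,\qquad\lambda'A_\delta(B')<q'\Lambda.\tag{15}$$
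We will show that two such gaps cannot be located in neighboring cells unless there is an excess nearby.

Change the scale so that the process has intensity 1. Then $h^d=\lambda$ and $h'^d=\lambda'$. Let $U$ and $U'$ be the unions of the empty bins of the two gaps, with bounding boxes $P$ and $P'$. An empty bin of width $h'$ is a union of empty bins of width $h$. In the absence of an excess, Lemma 2(c) gives $U'\subset U$, and hence $P'\subset P$. By Lemma 1(a), regularity and the expansions of $a_n$,
$$|P|\le\lambda(1+s+D)^d\le b\lambda+C\Lambda,\qquad|P'|\ge b'\lambda'\ge b\lambda-C\Lambda,$$
with $C$ independent of $\delta$. The sides of $P$ are at least $h$, so corresponding faces of $P$ and $P'$ are at most $C\Lambda/h^{d-1}$ apart.

It follows that the part of the $\delta h$-corners of $P$ outside $P'$ has volume at most $C\delta^{d-1}\Lambda$. The rest of these corners lies in the $\delta h'$-corners of $P'$. Since $U'\subset U$,
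$$\lambda A_\delta(B)\le\lambda'A_\delta(B')+C\delta^{d-1}\Lambda .$$
For small $\delta$ this contradicts (15). Therefore $\mathbb E(II')=o(1/N)$.

The numbers of gaps of the $k$ levels located in $S$ thus converge to independent Poisson variables with means $e^{-y_j}$. The probability that no $S^{-h_j}$ contains a white point of level $\alpha_j$ tends to $\prod_j\exp(-e^{-y_j})$.

This event depends only on the points in $S$, and it is increasing in them. With probability tending to one, the sample of size $n$ can be enclosed between Poisson samples of mean sizes $n\pm n^{2/3}$. Passing to these changes each $\lambda^{(j)}$ by $o(1)$, so the same limit holds for the original sample. The theorem follows from the monotonicity of $\hat z_h$ in $h$ and the continuity of the limit. $\square$

For example, in the plane with $|S|=1$ and $\alpha=3/4$, the variable
$$\frac94\,n\,h_n^*(3/4)^2-\log n-\frac72\log\log n-\log\frac{\pi^{5/2}}{5184\sqrt2}$$
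is asymptotically standard Gumbel.

## 5 Shape Estimation with Finitely Many Shifts

We now consider the binary image
$$\hat S_n=\{x:\ \hat z_{h_n,m_n}(x)>\alpha\},\qquad m_n\in\{1,2,\dots,\infty\},$$
and the Hausdorff distance $d_H$ between its border and that of $S$. We use the two-sided form of the cone condition of Baíllo and Cuevas (2006).

(C) Every point of $\partial S$ is the vertex of two open cones of fixed height and opening, one contained in $S$ and the other in its complement.

This condition implies $|\partial S|=0$, since $\partial S$ has no density points.

**Theorem 3:** *Let $S$ be a nonempty compact set satisfying (C), and let $\alpha\in(0,1)$. Assume that $h_n\to0$ and $\liminf m_n/\log n>0$. Then $d_H(\partial\hat S_n,\partial S)\to0$ in probability if and only if*
$$b\,n\,h_n^d/|S|-a_n(\alpha)\longrightarrow\infty.\tag{16}$$
*In that case $d_H(\partial\hat S_n,\partial S)\le Ch_n$ with probability tending to one.*

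**Proof:** Write $h=h_n$, $m=m_n$ and $h_\pm=h(1\pm1/m)$. Since $a_n\sim\log n$ and $1/m=O(1/\log n)$, condition (16) is unchanged if $h$ is replaced by $h_-$ or $h_+$.

Assume (16). By Theorem 2, $h_n^*(\alpha)<h_-$ with probability tending to one. By Lemma 2(a) and comparison with a Poisson sample, we may also assume that no cube of side $6h$ contained in $S$ has an excess at width $h_-$. We claim that then
$$S^{-3h}\subset\hat S_n\subset S+[-h,h]^d.\tag{17}$$
The second inclusion always holds, and the first is immediate if $m=\infty$.

Let $m$ be finite, and suppose that $x\in S^{-3h}\setminus\hat S_n$. The set $T$ of origins of the empty cells containing $x$ has at least $vm^d$ elements. So $B=T+(0,h/m)^d$ has volume at least $vh^d$, and it consists of origins of empty bins of width $h_-$. The sides of its bounding box are multiples of $h/m$ not exceeding $h$.

If all these sides are at most $h_-$, then $\hat z_{h_-}(x')\le\alpha$ for some $x'$ within $2h$ of $x$. This contradicts $h_n^*(\alpha)<h_-$. If one side equals $h$, Lemma 1(a) gives $D(B/h)\ge s(1-s)^2/(2d)>\epsilon_0$. By (3), $|B+h_-Q|\ge(b+\epsilon_0)h_-^d$, which is an excess in $x+[-3h,3h]^d$. This proves (17).

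By (17), every point of $\partial\hat S_n$ is within $3h$ of $\partial S$. Conversely, by (C), every point of $\partial S$ is within $Ch$ of a point of $S^{-3h}$ and of a point outside $S+[-h,h]^d$. The segment joining these two points meets $\partial\hat S_n$. Hence $d_H(\partial\hat S_n,\partial S)\le Ch$.

Assume now that (16) fails. Along a subsequence $h_+\le h_0$, where $bnh_0^d/|S|=a_n(\alpha)+y$ for some fixed $y$. Fix concentric closed cubes $K\subsetneq K'\subset\operatorname{int}S$. Enclose the sample in a Poisson sample of mean size $n+n^{2/3}$. The proof of Theorem 2 shows that, with probability tending to $1-\exp(-e^{-y}|K|/|S|)>0$, the latter has a gap of width $h_0$ located in $K$.

The bins of this gap have a common point. Contracting them towards it gives empty bins of width $h_+$, whose origins have volume at least $vh_+^d$ and diameter at most $s_1h_+$. If $m=\infty$, the common point is white. If $m$ is finite, round these origins up to $(h/m)\mathbb Z^d$. This produces at least $vm^d$ empty cells of width $h$, with origins at mutual distance at most $s_1h_++h/m<h$, and so again with a common point.

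In both cases $K'$ contains a point outside $\hat S_n$. With probability tending to one it also contains a sample point, which belongs to $\hat S_n$. So $\partial\hat S_n$ meets $K'$ with probability bounded away from zero, and $K'$ is at positive distance from $\partial S$. $\square$

## 6 Concluding Remarks

The H-shape loses its holes when $nh^d/|S|$ is about $\log n$, as in the coupon collector's problem. Theorem 3 quantifies the gain from averaging: at gray level $\alpha$, the bins can be narrower by the asymptotic factor $1+(1-\alpha)^{1/d}$, and by no more. The second-order term shows that rescaling the maximal spacing is not enough. If $bnh_n^d/|S|=\log n+(d-1)\log\log n+O(1)$, then by Theorem 2 the fully averaged image has a spurious hole at level $\alpha$ with probability tending to one.

Some points remain open. For $d\ge3$ we have no closed form for $g_d$, and beyond its second term the centering $a_n(\alpha)$ is defined only through $\rho$. Theorem 3 requires at least a constant times $\log n$ shifts per axis, so it does not cover the values $m=2,3$ used in the examples of Baíllo and Cuevas (2006). Finally, the expansions involve iterated logarithms, and we have not studied their accuracy for moderate sample sizes.
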